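# Lifted Marginal MAP Inference Beyond Single Occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference exploits the symmetry among the constants of a relational model. For marginal MAP (MMAP), Sharma et al. (2018) proved that a solution lies at extreme when a class of variables occurs at most once per formula. Under a further condition on the latent predicates, they reduced the domain of the class to one constant. We extend both results to formulas with any number of occurrences. (1) We define *reflection positive* (RP) classes, and prove that RP is necessary and sufficient for extreme solutions that survive the addition of neutral formulas, such as single occurrence formulas. (2) For a sub-class *RP-R*, we prove that MMAP is solvable in polynomial time, that a closed form gives its value up to an exponentially small relative error, and that the exact solution is eventually independent of the domain size. Every single occurrence class is RP-R. For these classes the closed form is exact, with no condition on the latent predicates.

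## 1 INTRODUCTION

Models of social and biological networks must express uncertainty about objects that influence one another. Markov logic networks (MLNs) do so with weighted first-order formulas (Richardson and Domingos 2006). Grounding the formulas produces a large graphical model and hides its symmetry.

Lifted inference (Poole 2003; de Salvo Braz et al. 2005) uses that symmetry directly. For MAP, Apsel and Brafman (2012), Sarkhel et al. (2014) and Mittal et al. (2014) identified groups of atoms that can be given a common truth value. For two-variable MLNs, counting methods give polynomial time marginal inference (Van den Broeck 2011). Exchangeability also makes queries over the unary atoms of these MLNs tractable (Niepert and Van den Broeck 2014), but it does not cover maximization over a binary relation.

MMAP maximizes over some predicates after summing out the rest. The work closest to ours, and to our knowledge the strongest domain reduction for this problem, is that of Sharma et al. (2018). They prove that a *Single Occurrence for MAX* (SOM) class admits an extreme solution. They reduce its domain to one constant if all or none of the summed predicates involve the class (SOM-R). The first hypothesis excludes every formula that relates two objects of the class. The second excludes models with both global and per-object latent variables.

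Our first contribution replaces SOM by reflection positivity (RP), which restricts neither the number of variables in a formula nor the arities of predicates. RP implies an extreme solution. Conversely, if RP fails, adding neutral formulas can make every extreme assignment suboptimal (Theorem 1).

Our second contribution is a domain reduction rule for a sub-class RP-R (Theorem 2). In particular, one fixed domain size determines an exact solution for all larger sizes. RP-R includes all single occurrence classes, all RP classes with two occurrences, and a syntactic family with arbitrarily many occurrences (Theorem 3). We also reduce several single occurrence classes at once without the SOM-R condition (Theorem 4).

Several of our tools come from elsewhere. Reflection positivity is standard in statistical mechanics (Fröhlich et al. 1978), as are expansions around ground states. Copying one object onto another is Zykov's (1949) symmetrization, and our sequence of copies adapts the folding argument of Conlon and Lee (2017). For one positive semidefinite pair interaction with object-dependent fields, the sufficiency half of Theorem 1 also follows from Sah et al. (2020, Theorem 5.1).

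Finally, we turn the rule into an algorithm and apply it to two benchmarks of Sharma et al.

## 2 BACKGROUND

**Markov Logic:** An MLN $M$ is a finite set of function-free, quantifier-free formulas with real weights. A grounding substitutes constants, not necessarily distinct, for the variables. A ground formula of weight $w$ has *potential* $e^w$ when true and $1$ when false. The weight $\omega$ of a truth assignment is the product of all potentials.

**Marginal MAP (MMAP):** Each predicate is either MAX or SUM. With $q$ and $s$ denoting assignments to the ground MAX and SUM atoms, an MMAP solution is a maximizer of
$$W_M(q)=\sum_s\omega(q,s).$$

**Preliminaries:** We take $M$ in normal form, so its formulas contain no constants. Sharing a predicate position generates an equivalence relation on variables. Fix a class $\tilde X$ with domain $[m]=\{1,\dots,m\}$, where $m\ge2$. Following Sharma et al., we *variablize* $M$ by grounding all other classes, which does not change $W_M$. Except in Section 3.5, the sizes of those other classes are fixed.

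Let $k\ge1$ be the largest number of variables in a formula of the variablized MLN. Single occurrence means $k=1$. A ground atom or formula *mentions* the elements of $[m]$ that appear in it.

PSD means symmetric positive semidefinite. Sums and entrywise products of PSD matrices are PSD, the latter by the Schur product theorem. Running times count real arithmetic operations, including powers.

## 3 REFLECTION POSITIVITY FOR MMAP

### 3.1 Motivation

Let $M_1$ consist of an arbitrarily weighted unit formula for each predicate, together with the following formulas, where $w_1,w_2\ge0$:
$$\begin{aligned}
w_1&:\ \mathit{Friends}(X,Y)\Rightarrow(\mathit{Smokes}(X)\Leftrightarrow \mathit{Smokes}(Y))\\
w_2&:\ \mathit{Team}(X,Y,Z)\wedge \mathit{Smokes}(X)\wedge \mathit{Smokes}(Y)\wedge \mathit{Smokes}(Z)\\
w_3&:\ \mathit{Smokes}(X)\wedge \mathit{Polluted}\Rightarrow \mathit{Cancer}(X)
\end{aligned}$$
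The SUM predicates are *Smokes* and *Polluted*, and the others are MAX.

There are $2^{\Theta(m^3)}$ candidate solutions. The only variable class occurs three times in one formula, and it appears in just one of the two SUM predicates. Thus both restrictions of SOM-R are violated. We will see that the class is RP-R, so a constant number of candidates suffices, and the same candidate wins for all large $m$.

We first characterize extreme solutions and then reduce the domain. Lemmas marked (∗) are proved in the supplement.

### 3.2 RP Characterizes Extreme Solutions

**Definition 1 (Extreme Assignment).** Let $U\subseteq[m]$. If a ground atom $\alpha$ mentions $r$ elements of $U$, let $\mathrm{std}_U(\alpha)$ replace them, preserving their order, by the $r$ smallest elements of $U$. An assignment $q$ is *extreme on $U$* if $q=q\circ\mathrm{std}_U$. It is *extreme* if this holds for $U=[m]$.

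For unary predicates this is the notion of Sharma et al. A binary predicate takes one value on the diagonal, one above it and one below it. The order cannot be dispensed with: a positive weight on $Q(X,Y)\Leftrightarrow\neg Q(Y,X)$ forces a tournament.

Fix distinct $i,j\in[m]$. An assignment to all ground atoms splits into four parts:

- the *context* $z$, on atoms that mention neither $i$ nor $j$;
- the *side* $(x,u)$ of $i$, on atoms that mention $i$ but not $j$;
- the side $(x',u')$ of $j$, on atoms that mention $j$ but not $i$;
- the *bridge* $(c,d)$, on atoms that mention both.

Here $x,x',c$ assign MAX atoms and $u,u',d$ assign SUM atoms. The context assigns both kinds. Swapping $i$ and $j$ identifies the atoms of the two sides. Let $\Psi$ be the product of the potentials of the ground formulas that mention both $i$ and $j$. Define the *kernel*
$$K^{z,c}_{x,x'}(u,u')=\sum_d\Psi(z,x,u,x',u',c,d).$$
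Up to renaming constants, it does not depend on the pair $i,j$.

**Definition 2 (Reflection Positive).** $\tilde X$ is *RP at size $m$* if, for all $z,c,x,x'$ and all nonnegative vectors $\mathbf a,\mathbf b$,
$$2\,\mathbf a^{\top}K^{z,c}_{x,x'}\mathbf b\ \le\ \mathbf a^{\top}K^{z,c}_{x,x}\mathbf a+\mathbf b^{\top}K^{z,c}_{x',x'}\mathbf b.\tag{1}$$

In particular, (1) holds if $K^{z,c}$ is PSD as a single matrix indexed by $(x,u)$ and $(x',u')$.

**Definition 3 (Neutral Extension).** A formula is *neutral* if it has at most one variable, or if it has two variables and each of its atoms is a MAX atom containing both. A *neutral extension with free set $U\subseteq[m]$* adds finitely many neutral formulas to the variablized MLN. They may have any real weights, use new predicates, and contain constants outside $U$.

**Theorem 1.** *For every MLN $M$ and every $m\ge2$, the following are equivalent.*

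*(a) $\tilde X$ is RP at size $m$.*

*(b) For every $U$, every neutral extension with free set $U$ has an MMAP solution that is extreme on $U$.*

*(c) Statement (b) holds for $U=\{1,2\}$.*

*Under (a), if $q$ is any solution of such an extension, so is $q\circ\mathrm{std}_U$. If every MAX predicate of $M$ has at most one argument in $\tilde X$, the equivalence also holds when the added formulas are limited to at most one variable.*

Adding no formulas shows that $M$ itself has an extreme solution. For $k=1$ the kernel is constant, so (1) holds and we recover Theorem 1 of Sharma et al. The converse concerns all neutral extensions together: an individual MLN can have an extreme solution without being RP.

#### 3.2.1 Problem Transformation (PT) 1

**Objective PT1:** Isolate the interaction between two constants.

**Lemma 1.** *Let $N$ be a neutral extension with free set $U$, and let $i,j\in U$ be distinct. There are positive functions $g,h,\chi$ such that, for $q$ with sides $x,x'$ and bridge $c$,*
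$$W_N(q)=\chi(c)\sum_z g(z)\sum_{u,u'}h(z,x,u)\,K^{z,c}_{x,x'}(u,u')\,h(z,x',u').\tag{2}$$
*Here $z$ ranges over the contexts that agree with $q$, and $K$ is the kernel of $M$, which ignores new predicates.*

*Proof.* Let $g$ be the product of the potentials that mention neither constant. Let $h$ be the product of those that mention $i$ but not $j$. Neither constant appears in a formula of $N$, so the potentials that mention $j$ but not $i$ give the same function $h$.

A grounding of an added formula mentions both constants only if its two variables are sent to $i$ and $j$. All its atoms are then MAX bridge atoms, and we collect these potentials in $\chi$. The remaining potentials form $\Psi$, and summing over $d$ gives $K$. New SUM bridge atoms occur in no potential. They contribute a constant factor, which we include in $\chi$. ∎

#### 3.2.2 Problem Transformation 2

**Objective PT2:** Copy one side onto the other without losing optimality.

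Let $f_{ij}$ replace $j$ by $i$ in every atom that mentions $j$ but not $i$, and fix all other atoms.

**Lemma 2.** *In the setting of Lemma 1, assume RP. If $q$ maximizes $W_N$, so does $q\circ f_{ij}$.*

*Proof.* The assignments $q\circ f_{ij}$ and $q\circ f_{ji}$ have sides $(x,x)$ and $(x',x')$, respectively. Both agree with $q$ on the context and the bridge. For each $z$, apply (1) to $h(z,x,\cdot)$ and $h(z,x',\cdot)$, after summing these vectors over the atoms of new SUM predicates. Then (2) gives
$$2W_N(q)\le W_N(q\circ f_{ij})+W_N(q\circ f_{ji}).$$
Neither term on the right exceeds $W_N(q)$, so both equal it. ∎

#### 3.2.3 Proving Extreme

**Theorem 1, (a)⇒(b) (*Proof*):** Write $U=\{i_1<\dots<i_n\}$. Let $F$ be the composition of the maps $f_{i_t i_{t+1}}$ for $1\le t<n$. Each of these maps preserves the relative order of the elements of $U$ mentioned by an atom. It either fixes the atom or strictly lowers the sum of those elements.

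Iterating $F$ therefore takes each atom $\alpha$ to an atom fixed by all these maps. The elements of $U$ mentioned by such an atom form an initial segment of $U$, so the atom is $\mathrm{std}_U(\alpha)$. Hence $F^L=\mathrm{std}_U$ for large $L$. By Lemma 2, the set of solutions is closed under composition on the right with each map. It is therefore closed under composition with $\mathrm{std}_U$. ∎

#### 3.2.4 Proving the Converse

The implication (b)⇒(c) is immediate.

**Theorem 1, (c)⇒(a) (*Proof*):** Suppose (1) fails for $(i,j)=(1,2)$ at $z,c,x,x',\mathbf a,\mathbf b$. By continuity we may take $\mathbf a,\mathbf b$ strictly positive. By the AM–GM inequality we may then rescale them so that
$$\mathbf a^{\top}K^{z,c}_{x,x}\mathbf a=\mathbf b^{\top}K^{z,c}_{x',x'}\mathbf b=1<\mathbf a^{\top}K^{z,c}_{x,x'}\mathbf b.\tag{3}$$
Let $\bar c$ be $c$ with $1$ and $2$ swapped. By the symmetry of $M$, the matrix $K^{z,\bar c}_{x,x}$ is the transpose of $K^{z,c}_{x,x}$, and likewise for $x'$. So the equalities in (3) also hold for $\bar c$.

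Introduce a unary MAX predicate $R$, and extend $z$ by making $R(3),\dots,R(m)$ false. Fix $\delta>0$. We prescribe $\chi$, $h$ and $g$ in (2), in that order. No step changes the functions prescribed before it.

1. Add the conjunction of literals describing $c$, with $1,2$ replaced by $X,Y$. Its groundings at $(1,2)$ and $(2,1)$ are the indicators of $c$ and $\bar c$. Choose its weight so that, up to a common factor, $\chi$ is $1$ on $\{c,\bar c\}$ and $\delta$ elsewhere. Omit this step if there are no MAX bridge atoms.

2. For each joint assignment to the context and the side of $1$, add the conjunction describing it, with $1$ replaced by $X$. Its weight rescales exactly one entry of $h$, and its groundings at $X\ge3$ affect only $g$. We can thus make $h$ any positive function. In context $z$, let $h$ equal $\mathbf a$ on the MAX side $(x,R=\text{false})$ and $\mathbf b$ on the MAX side $(x',R=\text{true})$. Let all its other entries be $\delta$.

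3. Add ground conjunctions describing the contexts. Weight them so that, up to a common factor, $g$ is $1$ at $z$ and $\delta$ elsewhere.

This is a neutral extension with free set $\{1,2\}$. Remove the common factors and let $\delta\to0$. An assignment that is extreme on $\{1,2\}$ has equal MAX sides, so by (2) and (3) its value tends to $0$ or $1$. Now consider the assignment that agrees with $z$, has bridge $c$, and has sides $(x,\text{false})$ and $(x',\text{true})$. Its value tends to a number greater than $1$. There are finitely many assignments, so (c) fails for small $\delta$.

Only step 1 uses two variables, which proves the last sentence of the theorem. ∎

### 3.3 RP-R Rule for Lifted MMAP

Ground atoms that mention more than $k$ constants occur in no formula of $M$, and from now on we discard them. A *pattern* $p$ is an assignment to the MAX atoms whose set of constants is $[r]$ for some $0\le r\le k$. For $m\ge k$, patterns correspond bijectively to extreme assignments, and their number does not depend on $m$. Write $W_p(m)$ for the value of the extreme assignment with pattern $p$.

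Consider the following condition:

> (L) In each formula, every SUM atom contains at most one of the formula's variables, or all of them.

Under (L), a ground SUM atom whose set of constants is $S$, with $|S|\ge2$, occurs only in ground formulas that mention exactly $S$.

Let $y$ assign the propositional SUM atoms. Let $\sigma_i$ assign the SUM atoms that mention only $i$. We call $\sigma_i$ the *type* of $i$, and write $T$ for the set of types.

Fix $p$ and $y$. For a set $S$ of size $r$, multiply the potentials that mention exactly $S$. If $r\ge2$, also sum out the SUM atoms that mention exactly $S$. Since the MAX assignment is extreme, the result is $H_r(\sigma_S)$ for a positive function $H_r=H_r^{p,y}$ that depends on neither $S$ nor $m$. Here $\sigma_S$ lists the types in increasing order of the constants. Therefore
$$W_p(m)=\sum_yH_0^{p,y}Z^{p,y}(m),\qquad Z(m)=\sum_{\sigma\in T^m}\ \prod_{r=1}^k\ \prod_{S\subseteq[m],\,|S|=r}H_r(\sigma_S).\tag{4}$$

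**Definition 4 (Ferromagnetic).** A positive function $H$ on $T^r$, $r\ge2$, is *ferromagnetic* if it is symmetric in its arguments and the matrix $H(\cdot,\cdot,\rho)$ is PSD for every $\rho\in T^{r-2}$.

**Definition 5 (RP Reduce).** $\tilde X$ is *RP-R* if it is RP at every size, (L) holds, and every $H_r^{p,y}$ with $2\le r\le k$ is ferromagnetic.

Section 3.4 gives tests for RP-R that do not involve $m$.

**Lemma 3 (∗).** *Let $H$ be ferromagnetic on $T^r$. There are pairwise disjoint nonempty sets $B_1,\dots,B_\kappa\subseteq T$, with $\kappa\ge1$, such that $H$ attains its maximum exactly on $B_1^r\cup\dots\cup B_\kappa^r$.*

We call these sets the *top blocks* of $H$. For $r\ge2$, put
$$\hat H_r(a_1,\dots,a_r)=H_r(a_1,\dots,a_r)\Big/\prod_{i=1}^rH_r(a_i,\dots,a_i)^{1/r}.$$
This function is ferromagnetic and equals $1$ on constant tuples. By Lemma 3 its maximum is $1$, and its top blocks partition $T$. Let $\Pi^{p,y}$ be the common refinement of these partitions for $2\le r\le k$. For $k=1$, let $\Pi^{p,y}=\{T\}$.

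**Definition 6 (Reduced Objective).** Put $\lambda^{p,y}_m(a)=\prod_{r=1}^kH^{p,y}_r(a,\dots,a)^{\binom mr/m}$ and
$$\bar W_p(m)=\sum_yH_0^{p,y}\,\bar Z^{p,y}(m),\qquad \bar Z^{p,y}(m)=\sum_{B\in\Pi^{p,y}}\Big(\sum_{a\in B}\lambda^{p,y}_m(a)\Big)^m.$$

The inner sum ranges over the type of a single constant, and $m$ appears only in exponents. Let $t$ be the largest size of any $\Pi^{p,y}$. Let $\theta$ be the largest value below $1$ taken by any $\hat H_r^{p,y}$, with $\theta=0$ if there is none. Set
$$\eta_m=t\big((1+t\theta^{m/2})^m-1\big)=O(m\theta^{m/2}).$$

**Theorem 2 (RP-R Rule for MMAP).** *Let $\tilde X$ be RP-R and $m\ge k+2$.*

*(a) The MMAP value is $\max_pW_p(m)$. It can be computed, together with an optimal pattern, in time polynomial in $m$.*

*(b) For every pattern, $\bar W_p(m)\le W_p(m)\le(1+\eta_m)\bar W_p(m)$. Hence a solution within a factor $1+\eta_m$ of optimal can be found in a number of operations independent of $m$. It is exact when $\theta=0$, and in particular for every SOM class.*

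*(c) There is an $m_0$ such that, for any patterns $p,p'$, the sign ($+$, $0$ or $-$) of $W_p(m)-W_{p'}(m)$ is the same for all $m\ge m_0$. Thus MMAP on any larger domain is solved exactly by solving it on $m_0$ constants, with unchanged weights.*

*Proof.* The first claim in (a) follows from Theorem 1. Since the $H_r$ are symmetric, the summand of $Z(m)$ depends only on the number $n_a$ of constants of each type $a$. Indeed, a multiset of $r$ types with multiplicities $\nu_a$ occurs on $\prod_a\binom{n_a}{\nu_a}$ sets $S$. So $Z(m)$ is a sum of $O(m^{|T|-1})$ explicit terms with multinomial coefficients.

Part (b) follows from (4) and Lemma 4 below. For (c), apply Lemma 5 below to each of the finitely many differences $W_p-W_{p'}$. ∎

Call $(T,H_1,\dots,H_k)$ a *ferromagnet of degree $k$* if $H_1$ is positive and $H_2,\dots,H_k$ are ferromagnetic. Its partition function is the function $Z$ in (4).

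**Lemma 4.** *For all $p,y$ and $m\ge k+2$, we have $\bar Z(m)\le Z(m)\le(1+\eta_m)\bar Z(m)$.*

*Proof.* Each constant lies in $\binom{m-1}{r-1}=r\binom mr/m$ sets of size $r$. So the summand of $Z(m)$ equals
$$\prod_{i=1}^m\lambda_m(\sigma_i)\ \prod_{r=2}^k\prod_{|S|=r}\hat H_r(\sigma_S).\tag{5}$$
Label each constant by the block of $\Pi$ that contains its type. When all labels agree, every $\hat H_r$ factor is $1$. These $\sigma$ contribute exactly $\bar Z(m)$.

Now fix a labelling whose most frequent label occurs $m-l$ times, with $l\ge1$. Every constant differs in label from at least $l$ others, so at least $ml/2$ pairs have different labels. Let $e_r$ count the pairs whose types lie in different top blocks of $\hat H_r$. Then $\sum_re_r\ge ml/2$.

Every $r$-set that contains one of these $e_r$ pairs has $\hat H_r\le\theta$. The number of such sets is at least $e_r\binom{m-2}{r-2}/\binom r2$, which is at least $e_r$ because $m\ge r+2$. Hence the product of the $\hat H_r$ factors in (5) is at most $\theta^{ml/2}$.

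The sum of $\prod_i\lambda_m(\sigma_i)$ over the $\sigma$ with this labelling is at most $\max_B(\sum_{a\in B}\lambda_m(a))^m\le\bar Z(m)$. For each $l$ there are at most $t\binom mlt^l$ labellings. Summing over $l\ge1$ gives at most $\eta_m\bar Z(m)$. ∎

Lemma 4 does not imply (c), because two patterns may differ by less than its error term. They might even agree to every order of an asymptotic expansion. The next lemma handles such cancellations.

**Lemma 5 (∗).** *A finite real linear combination of partition functions of ferromagnets of degree $k$ is either zero for every $m$, or nonzero and of constant sign for all large $m$.*

Part (c) can fail without positivity, even when every assignment is extreme. Take a propositional MAX predicate $Q$, a unary SUM predicate $P$, and the formulas
$$-2:\ P(X)\Leftrightarrow P(Y),\qquad 2:\ Q\wedge P(X),\qquad-2:\ Q\wedge\neg P(X),\qquad-1:\ Q.$$
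For $q\in\{0,1\}$,
$$W(q)=e^{-m^2}\sum_n\binom mn e^{-(2n-m-q)^2}.$$
If $q\equiv m\pmod 2$, the sum is at least $\binom m{\lfloor m/2\rfloor}$. Otherwise it is at most $\binom m{\lfloor m/2\rfloor}\sum_{j\text{ odd}}e^{-j^2}$, and $\sum_{j\text{ odd}}e^{-j^2}<1$. The unique solution is therefore $q=m\bmod2$.

### 3.4 Recognizing RP-R Classes

**Definition 7 (Agreement Formula).** Consider a formula with variables $X_1,\dots,X_r$. A *guard* $\gamma$ is a Boolean combination of atoms, each containing all of these variables or none. An *agreement* is a formula $A=\bigvee_l\bigwedge_{i=1}^r\varphi_l(X_i)$, where the $\varphi_l$ are mutually exclusive formulas in one variable. An *agreement formula* is either a guard with any weight, or $\gamma\wedge A$ or $\gamma\Rightarrow A$ with a nonnegative weight.

The first two displayed formulas of $M_1$ have this form.

**Theorem 3.** *$\tilde X$ is RP-R in each of the following cases.*

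*(i) $k=1$.*

*(ii) $k=2$ and $\tilde X$ is RP at size $2$.*

*(iii) Every formula with at least two variables is an agreement formula. Here $k$ and the division into MAX and SUM predicates are arbitrary.*

*Proof.* (i) The kernel is constant, and the other two conditions are vacuous.

(ii) A ground formula that mentions $i$ and $j$ mentions no other constant. So the kernel at size $m$ is a positive multiple of the kernel at size $2$, and it ignores all atoms that mention further constants. Summing $\mathbf a$ and $\mathbf b$ over those atoms gives (1) at size $m$. Condition (L) is automatic.

Each $H_2$ is a matrix $K=K^{z,c}_{x,x}$ at size $2$. Take $\mathbf a$ strictly positive and $\mathbf b=\mathbf a+\varepsilon\mathbf e$, where $\mathbf e$ is any real vector. For small $\varepsilon$ of either sign, (1) gives
$$\varepsilon\,\mathbf e^{\top}(K-K^{\top})\mathbf a+\varepsilon^2\,\mathbf e^{\top}K\mathbf e\ge0.$$
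The linear term must vanish for all such $\mathbf a$ and $\mathbf e$, so $K$ is symmetric. The quadratic term then shows that $K$ is PSD.

(iii) Condition (L) holds by the form of the formulas. Consider a grounding that mentions exactly $S$, with $|S|\ge2$. Once its guard has a value, its potential is either a positive constant or
$$1+(e^w-1)\sum_l\prod_{i\in S}\varphi_l(i),\qquad w\ge0.\tag{6}$$

To prove RP, let $S\supseteq\{i,j\}$ and fix $z,c,d$. This fixes the guard, and it fixes $\varphi_l$ at every constant other than $i,j$. Moreover $\varphi_l(i)$ and $\varphi_l(j)$ are the same function of their respective sides. So the potential is a PSD matrix in the two sides. Multiplying over groundings and summing over $d$ shows that $K^{z,c}$ is PSD.

For $H_r$, fix $p$, $y$ and the SUM atoms that mention exactly $S$. This fixes the guard, and $\varphi_l(i)$ becomes one and the same function of $\sigma_i$ for every $i\in S$. So the potential is ferromagnetic. Products and sums preserve this property. ∎

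**Corollary 1.** *Let $k=2$. Either $\tilde X$ is RP-R, or some neutral extension of $M$ without constants has no extreme solution on a domain of size $2$.*

*Proof.* Combine Theorem 3(ii) with Theorem 1 at $m=2$. ∎

### 3.5 Reducing Several Single Occurrence Classes

The SOM-R rule can be applied to several classes in turn. The next theorem extends this use of the rule. It combines inversion elimination (de Salvo Braz et al. 2005) with nested power sums of the kind used by Liu and Ihler (2011).

Let $\tilde X_1,\dots,\tilde X_n$ be single occurrence classes of sizes $m_1,\dots,m_n$. Suppose each SUM predicate has a *level* $l\in\{0,\dots,n\}$, meaning that among these classes it involves exactly $\tilde X_1,\dots,\tilde X_l$. Construct $\bar M$ by reducing all $n$ domains to one constant, and dividing the weight of each formula by the product of the $m_i$ over the classes absent from it.

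Let $F_n(\bar q,s_0,\dots,s_n)$ be the weight of an assignment in $\bar M$, where $s_l$ assigns the SUM atoms of level $l$. Define
$$F_{l-1}=\Big(\sum_{s_l}F_l\Big)^{m_l},\qquad l=n,\dots,1.$$

**Theorem 4.** *The MMAP value of $M$ is $\max_{\bar q}\sum_{s_0}F_0(\bar q,s_0)$. Copying a maximizer $\bar q$ to all constants gives an MMAP solution.*

*Proof.* The maps $\mathrm{std}$ of different classes act on different argument positions, so they commute. By Theorem 1, some solution is extreme for all $n$ classes. Such assignments $q$ are exactly the copies of assignments $\bar q$, and for them
$$\omega(q,s)=\prod_{(a_1,\dots,a_n)\in[m_1]\times\dots\times[m_n]}F_n\big(\bar q,s_0,s_1^{a_1},\dots,s_n^{a_1\cdots a_n}\big).$$
Here $s_l^{a_1\cdots a_l}$ is the restriction of $s$ to the level $l$ atoms with these constants. The identity holds because each ground formula occurs once for every choice of constants in the absent classes, which cancels the division of its weight.

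Each $s_n^{a_1\cdots a_n}$ occurs in exactly one factor. After it is summed out, that factor no longer depends on $a_n$, so the product over $a_n$ gives $F_{n-1}$. Repeating this for the lower levels gives $W_M(q)=\sum_{s_0}F_0$. ∎

For $n=1$ the hypothesis always holds. The two cases of the SOM-R rule are those in which all SUM predicates have level $1$, or all have level $0$.

## 4 ALGORITHMIC FRAMEWORK

Algorithm 1 solves MMAP exactly for an RP-R class. It can be called from the recursive procedure of Sharma et al. before that procedure resorts to binomial branching or partial grounding.

**Algorithm 1: RP-R MMAP**

*Input:* a variablized MLN with an RP-R class of size $m\ge k+2$. *Output:* an optimal pattern.

1. Compute the functions $H_r^{p,y}$ from a grounding on $k$ constants.
2. Compute $\eta_m$ and every $\bar W_p(m)$.
3. Discard each $p$ with $(1+\eta_m)\bar W_p(m)<\max_{p'}\bar W_{p'}(m)$.
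4. If $\eta_m=0$ or only one pattern remains, return a remaining pattern.
5. Otherwise evaluate (4) by type counts for the remaining patterns, and return the best.

Correctness follows from Theorem 2(a) and (b). Steps 1–4 take a number of operations independent of $m$, and step 5 is polynomial in $m$. These bounds treat the variablized MLN as fixed. The numbers of patterns and types can be exponential in its size.

## 5 BENCHMARKS

We apply the results analytically to two benchmarks of Sharma et al. We have not run experiments.

**Student:** The formula is $\mathit{Teaches}(T,C)\wedge \mathit{Takes}(S,C)\Rightarrow \mathit{JobOffer}(S,M)$, and *Teaches* is the only SUM predicate. With the classes ordered $T,C,S,M$, it has level $2$. Theorem 4 reduces all four domains, including the teacher domain, which is not SOM.

**Friends & Smokers:** The only formula with two variables is $\mathit{Smokes}(X)\wedge \mathit{Friend}(X,Y)\Rightarrow \mathit{Smokes}(Y)$, with weight $w$. The only SUM predicate is *Friend*. The class is not SOM.

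At size $2$, the kernel equals $4e^{2w}$ when the two *Smokes* values agree, and $2e^w(1+e^w)$ otherwise. It is PSD for $w\ge0$, so the class is then RP-R. Each $H_2$ is constant, so $\theta=0$. Four closed-form evaluations thus replace the $m+1$ branches of the binomial rule. The class remains RP-R if *Smokes* is made a SUM predicate.

## 6 CONCLUSION

Reflection positivity is the exact condition for extreme MMAP solutions that persist under neutral extensions, and single occurrence is a special case in which the kernel is constant. For RP-R classes we obtained a polynomial time algorithm, an exponentially accurate closed form, and an exact reduction to a fixed domain size. For single occurrence classes, the SOM-R condition is no longer needed.

Our proof gives no explicit bound on $m_0$, and Algorithm 1 does not use it. Bounding $m_0$, and deciding whether Theorem 2(c) holds for every class that is RP at all sizes, are left open.

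## References

- U. Apsel and R. Brafman. Exploiting uniform assignments in first-order MPE. *UAI*, 2012.
- D. Conlon and J. Lee. Finite reflection groups and graph norms. *Advances in Mathematics*, 2017. arXiv:1611.05784.
- R. de Salvo Braz, E. Amir and D. Roth. Lifted first-order probabilistic inference. *IJCAI*, 2005.
- J. Fröhlich, R. Israel, E. Lieb and B. Simon. Phase transitions and reflection positivity I. *Communications in Mathematical Physics*, 1978.
- Q. Liu and A. Ihler. Bounding the partition function using Hölder's inequality. *ICML*, 2011.
- H. Mittal, P. Goyal, V. Gogate and P. Singla. New rules for domain independent lifted MAP inference. *NIPS*, 2014.
- M. Niepert and G. Van den Broeck. Tractability through exchangeability: a new perspective on efficient probabilistic inference. *AAAI*, 2014.
- D. Poole. First-order probabilistic inference. *IJCAI*, 2003.
- M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 2006.
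- A. Sah, M. Sawhney, D. Stoner and Y. Zhao. A reverse Sidorenko inequality. *Inventiones Mathematicae*, 2020. arXiv:1809.09462.
- S. Sarkhel, D. Venugopal, P. Singla and V. Gogate. Lifted MAP inference for Markov logic networks. *AISTATS*, 2014.
- V. Sharma, N. A. Sheikh, H. Mittal, V. Gogate and P. Singla. Lifted marginal MAP inference. *UAI*, 2018. arXiv:1807.00589.
- G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.
- A. Zykov. On some properties of linear complexes. *Matematicheskii Sbornik*, 1949.

## Supplementary Material

### Proof of Lemma 3

Let $D=\max H$, and let $R$ be the set of tuples that attain it. For fixed $\rho$, write $H(a,b,\rho)=\langle v_a,v_b\rangle$. All these vectors have squared norm at most $D$. So $(a,b,\rho)\in R$ exactly when $v_a=v_b$ and $\|v_a\|^2=D$. Consequently:

1. If $(a,b,\rho)\in R$, then $(a,a,\rho)\in R$.
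2. If $(a,b,\rho)\in R$ and $(b,e,\rho)\in R$, then $(a,e,\rho)\in R$.

Call a nonempty set $A$ *flat* if $A^r\subseteq R$. We claim that the set $A$ of values of any tuple in $R$ is flat. By (1) and symmetry, we stay in $R$ when we overwrite one entry with the value of another. To reach a target multiset over $A$, repeatedly overwrite a value that occurs too often with one that occurs too rarely. A value that occurs too rarely has never been overwritten, so it is still present. This proves the claim. Hence $R$ is the union of the sets $B^r$ over the maximal flat sets $B$.

It remains to show that these sets are disjoint. Let $B$ be maximal flat, let $A$ be flat with $b\in A\cap B$, and let $a\in A$. We show that $(a,\rho')\in R$ for all $\rho'\in B^{r-1}$, by induction on the number of entries of $\rho'$ different from $b$.

If there are none, this holds because $A$ is flat. Otherwise write $\rho'=(e,\rho)$ with $e\ne b$, up to order. Then $(a,b,\rho)\in R$ by induction, and $(b,e,\rho)\in B^r\subseteq R$. Property (2) gives $(a,e,\rho)\in R$.

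If a tuple over $B\cup\{a\}$ contains $a$, its values lie among those of some such $(a,\rho')$, and the latter form a flat set. So $B\cup\{a\}$ is flat, and maximality gives $a\in B$. Thus $A\subseteq B$, and maximal flat sets that intersect are equal. ∎

### Proof of Lemma 5

The *rate* of a ferromagnet of degree $k$ is $\max H_k$ if $k\ge2$, and $\sum_aH_1(a)$ if $k=1$. Put $Z(0)=1$ and $(m)_l=m(m-1)\cdots(m-l+1)$. A *basic sequence* is a sequence
$$Y(m)=(m)_l\,Z(m-l),\qquad m\ge0,$$
where $l\ge0$ is fixed and $Y(m)=0$ for $m<l$. It has the degree and rate of its ferromagnet.

**Claim.** *Let $F$ be a finite linear combination of basic sequences of degree $k$ and common rate $D$. Either $F\equiv0$, or $F$ has eventually constant sign and $|F(m)|=D^{\binom mk}e^{o(m^k)}$.*

The lemma follows by grouping terms according to rate. Among the groups that are not identically zero, the one of largest rate dominates.

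We prove the claim by induction on $k$. For $k=1$ we have $Z(m)=D^m$. So $F(m)$ is $D^m$ times a polynomial for all $m\ge0$, and the claim holds. Now let $k\ge2$.

**Step 1: Normalization.** For $m\ge l$ we have $\binom mk=\sum_{r=0}^k\binom l{k-r}\binom{m-l}r$. Dividing a basic sequence by $D^{\binom mk}$ therefore divides each $H_r$ by $D^{\binom l{k-r}}$ and multiplies the sequence by a constant. So we may assume $D=1$.

**Step 2: An exact expansion.** Fix a basic sequence $Y$ of rate $1$. Let $\kappa$ be the number of top blocks of its function $H_k$. Choose $\vartheta\in(0,1)$ at least as large as every value of $H_k$ below $1$.

For a top block $B$, an integer $n\ge0$ and a tuple $\delta\in(T\setminus B)^n$, define
$$H'_r(\sigma)=\prod_{J\subseteq[n],\ |J|\le k-r}H_{r+|J|}(\sigma,\delta_J),\qquad\sigma\in B^r,\quad1\le r\le k-1.$$
By the Schur product theorem, this is a ferromagnet of degree $k-1$ on $B$. Call its partition function $Z_{B,\delta}$. Let $C_\delta$ be the product of $H_{|J|}(\delta_J)$ over all $J\subseteq[n]$ with $1\le|J|\le k$.

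Consider the tuples in $T^{m-l}$ whose entries outside $B$, read in order, form $\delta$. Since $H_k=1$ on $B^k$, their contribution to $Y(m)$ is the *term*
$$\frac{C_\delta}{n!}\,(m)_{l+n}\,Z_{B,\delta}(m-l-n).\tag{7}$$
This is a multiple of a basic sequence of degree $k-1$.

The top blocks are disjoint, so $H_k(\sigma,\delta_i)\le\vartheta$ for $\sigma\in B^{k-1}$. Hence $H'_{k-1}\le\vartheta^nH_{k-1}$, and the rate of (7) is $O(\vartheta^n)$. In particular, only finitely many terms have rate above any given positive number.

Let $Y_\beta$ be the sum of all terms of rate $\beta$, taken over all top blocks. For each single block, the terms sum to $Y$. Therefore
$$\sum_\beta Y_\beta(m)=\kappa\,Y(m),\tag{8}$$
where only finitely many summands are nonzero for each $m$.

**Step 3: An asymptotic expansion.** We show that for each $\varepsilon>0$ there is an $\varepsilon'\in(0,\varepsilon)$ with
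$$Y(m)=\sum_{\beta\ge\varepsilon}Y_\beta(m)+O\big((\varepsilon')^{\binom m{k-1}}\big).\tag{9}$$
The factor $\kappa$ of (8) does not appear here, and Step 4 exploits this difference.

Fix $L$, put $m'=m-l$, and let $m$ be large. Call $\sigma\in T^{m'}$ *near* if all but at most $L$ of its entries lie in one top block. For $m'>2L$ that block is unique. So the near tuples contribute exactly the terms (7) with $n\le L$, over all top blocks.

Suppose $\sigma$ is not near. Then every $(k-1)$-set of positions extends in at least $L$ ways to a $k$-set with $H_k\le\vartheta$. Indeed, if its entries lie in one top block, add a position whose entry is outside that block. Otherwise add any position. Hence at least $\frac Lk\binom{m'}{k-1}$ of the $k$-sets have $H_k\le\vartheta$. The tuples that are not near therefore contribute at most
$$(m)_l\,|T|^{m'}\prod_{r=1}^{k-1}(\max H_r)^{\binom{m'}r}\cdot\vartheta^{\frac Lk\binom{m'}{k-1}}\ \le\ \big(A\vartheta^{L/k}\big)^{\binom{m'}{k-1}}$$
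for large $m$, where $A$ does not depend on $L$.

Choose $L$ so that $A\vartheta^{L/k}<\varepsilon/2$ and all terms with $n>L$ have rate below $\varepsilon$. Since $\binom{m'}{k-1}/\binom m{k-1}\to1$, the bound above is $O\big((\varepsilon/2)^{\binom m{k-1}}\big)$. The induction hypothesis bounds each of the finitely many terms with $n\le L$ and rate below $\varepsilon$. This proves (9).

**Step 4: Cancellation.** Write $F=\sum_\nu\gamma_\nu Y^{(\nu)}$, where $Y^{(\nu)}$ has $\kappa_\nu\ge1$ top blocks. Put $F_\beta=\sum_\nu\gamma_\nu Y^{(\nu)}_\beta$. Call the coefficient vector $(\gamma_\nu)$ *null* if $F_\beta\equiv0$ for all $\beta$.

Suppose it is not null. By Step 2 there is a largest $\beta$ with $F_\beta\not\equiv0$. By induction, $F_\beta$ has eventually constant sign and absolute value $\beta^{\binom m{k-1}}e^{o(m^{k-1})}$. Applying (9) with $\varepsilon=\beta$ gives $F=(1+o(1))F_\beta$. So $F$ has eventually constant sign and $\log|F(m)|=O(m^{k-1})=o(m^k)$, as claimed. In particular, every combination that vanishes identically has a null coefficient vector.

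Finally, suppose $(\gamma_\nu)$ is null. By (8),
$$\sum_\nu\gamma_\nu\kappa_\nu Y^{(\nu)}\equiv0.$$
By the previous paragraph, $(\gamma_\nu\kappa_\nu)$ is then null as well. Repeating the argument gives
$$\sum_\nu\gamma_\nu\kappa_\nu^{\,j}\,Y^{(\nu)}\equiv0\qquad\text{for every }j\ge1.$$
The polynomial $\pi(\xi)=1-\prod_\nu(1-\xi/\kappa_\nu)$ has no constant term and equals $1$ at every $\kappa_\nu$. Hence
$$F=\sum_\nu\gamma_\nu\,\pi(\kappa_\nu)\,Y^{(\nu)}\equiv0.$$
This completes the induction. ∎
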